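# A SIMPLE PROOF OF CERTIFIED ROBUSTNESS FOR RATE-ENCODED SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rate-encoded Spiking Neural Network (SNN) sees each pixel through $T$ independent Bernoulli spikes. A recent theorem states that the resulting smooth classifier keeps its prediction within $l_1$ radius $\frac{p_a-p_b}{2(T+1)}$, where $p_a$ and $p_b$ are the two largest class probabilities. Its proof differentiates a polynomial of degree up to $T$ in each pixel and evaluates binomial sums. We give a proof of a few lines by changing the rate of one spike at a time. A class probability is an affine function of that rate with values in $[0,1]$, so its slope is at most one in absolute value. The argument uses no calculus, counting or coupling. It certifies the radius $\frac{p_a-p_b}{2T}$ for any readout of the spikes. In the original setting it certifies $\frac{p_a-p_b}{T+1}$, twice the original radius. Both guarantees extend to signed rate encoding.

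## 1 INTRODUCTION

Spiking neural networks compute with binary signals over a number of time steps $T$, called the latency. To present an image to such a network, *rate encoding* replaces a pixel $x_i\in[0,1]$ by $T$ independent spikes, each equal to one with probability $x_i$. *Signed rate encoding* (Mukhoty et al., 2025) also admits negative pixels, which emit negative spikes.

An adversarial example is a slightly altered input on which a classifier changes its answer. Randomized smoothing (Cohen et al., 2019) excludes such inputs from a ball around the test point by averaging the classifier over noise. Mukhoty et al. (2024) observed that a rate encoder already supplies suitable noise, and obtained an $l_1$ radius that shrinks exponentially in $T$. Anonymous (2026, Theorem 3) improved the radius to $\frac{p_a-p_b}{2(T+1)}$ and extended it to signed rate encoding. This is the theorem reproved here.

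The computation in its original proof arises because moving one pixel moves the rates of $T$ spikes together. However, the theorem compares only two spike distributions, the clean one and the perturbed one, and the distributions visited between them need not encode any image. We may therefore move the rates one after another, which makes every step affine.

**Contributions:**

- We prove the theorem of Anonymous (2026) from a two-term identity and the triangle inequality (Lemma 1 and Theorem 2). The proof does not use the assumption that the network averages its outputs over time.
- With that assumption, the same lemma doubles the certified radius (Corollary 3). The proof carries over to signed rate encoding (Lemma 4).
- We show that the resulting Lipschitz constants are optimal (Proposition 5).

## 2 BACKGROUND AND RELATED WORK

Let $\mathcal Y$ be a finite set of at least two labels, and let $\mathbb P(\mathcal Y)$ be the set of probability vectors on it. The rate encoding of $\mathbf x\in[0,1]^d$ is the random matrix $Z_T\in\{0,1\}^{d\times T}$ with independent entries $z_{i,t}\sim\mathrm{Ber}(x_i)$, written $Z_T\sim\mathrm{Ber}^{(T)}(\mathbf x)$. We call each entry a *spike* and its mean its *rate*. The neuron dynamics play no role below, so the network is an arbitrary map $F_T:\{0,1\}^{d\times T}\to\mathbb P(\mathcal Y)$. Its smooth classifier is

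$$G_T(\mathbf x)=\mathbb E_{Z_T\sim\mathrm{Ber}^{(T)}(\mathbf x)}[F_T(Z_T)].\tag{1}$$

Anonymous (2026) considers *time-averaged* networks. Writing $Z_t$ for the first $t$ columns of $Z_T$, these are given by maps $f_t:\{0,1\}^{d\times t}\to\mathbb P(\mathcal Y)$ through

$$F_T(Z_T)=\frac1T\sum_{t=1}^T f_t(Z_t),\qquad\text{so that}\qquad G_T=\frac1T\sum_{t=1}^T g_t,\quad g_t(\mathbf x)=\mathbb E[f_t(Z_t)].\tag{2}$$

In signed rate encoding, $\mathbf x\in[-1,1]^d$, and a spike of rate $r$ equals $\operatorname{sign}(r)$ with probability $|r|$ and $0$ otherwise. The spikes are again independent. We write $\tilde F_T$ for a network on $\{-1,0,1\}^{d\times T}$ and $\tilde G_T$ for its smooth classifier.

Throughout, both $\mathbf x$ and $\mathbf x+\boldsymbol\delta$ lie in the domain of the encoder. A real function $h$ is *$L$-Lipschitz* if $|h(\mathbf x+\boldsymbol\delta)-h(\mathbf x)|\le L\|\boldsymbol\delta\|_1$ for all such pairs. At a test input $\mathbf x$, let $a$ be a most probable label, $p_a=G_T(\mathbf x)_a$ and $p_b=\max_{y\ne a}G_T(\mathbf x)_y$.

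**Earlier certificates:** Anonymous (2026) shows that $G_T(\cdot)_y$ is $(T+1)$-Lipschitz for time-averaged networks, and reports the constant of Mukhoty et al. (2024) as $T3^{T-1}$. The latter equals $1$ at $T=1$, so the one-step case of Lemma 1 is already contained in that work. Outside the SNN literature, the closest result is Theorem 1 of Levine & Feizi (2021), on smoothing by random thresholds. Lemma 1 can also be deduced from either of these last two results by applying it to $T$ stacked copies of $\mathbf x$, though we have not seen this pointed out. Converting a Lipschitz constant into a radius is standard (Tsuzuku et al., 2018).

**Origin of the tools:** Both of our ingredients are classical. An expectation over independent bits is affine in each of their rates; it is the multilinear extension of Owen (1972). Changing independent variables one at a time is the hybrid, or Lindeberg replacement, argument. It is one of the usual ways to bound the total variation distance between product measures by the sum of the marginal distances (for this inequality, see Kontorovich, 2024, Eq. 4), and Lemma 1 is an instance of that bound. Our contribution is to apply these tools to individual spikes, which removes the computation from the robustness theorem. None of the cited results is assumed in the proofs.

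## 3 SIMPLIFIED CERTIFIED ROBUSTNESS FOR RATE ENCODING

The theorem rests on one lemma.

**Lemma 1.** *For every network $F_T$ and every label $y$, the function $G_T(\cdot)_y$ is $T$-Lipschitz.*

The reason is that a class probability moves by no more than the rate of any single spike does, and each pixel controls $T$ spikes. Appendix A.1 gives the complete proof.

**Theorem 2.** *For every network $F_T$,*

$$\|\boldsymbol\delta\|_1<\frac{p_a-p_b}{2T}\quad\Longrightarrow\quad\arg\max_{y\in\mathcal Y}G_T(\mathbf x+\boldsymbol\delta)_y=a.\tag{3}$$

*Proof.* For any $y\ne a$, Lemma 1 applied to the labels $a$ and $y$ gives

$$G_T(\mathbf x+\boldsymbol\delta)_a-G_T(\mathbf x+\boldsymbol\delta)_y\ \ge\ p_a-p_b-2T\|\boldsymbol\delta\|_1\ >\ 0.\qquad\square\tag{4}$$

Since $2T<2(T+1)$, **Theorem 2 contains Theorem 3 of Anonymous (2026)**. When $p_a>p_b$, it also covers the closed ball stated in the abstract of that paper.

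So far the time average in Eq. 2 has not been used. Using it improves the constant.

**Corollary 3.** *For a time-averaged network, $g_t(\cdot)_y$ is $t$-Lipschitz, $G_T(\cdot)_y$ is $\frac{T+1}{2}$-Lipschitz, and*

$$\|\boldsymbol\delta\|_1<\frac{p_a-p_b}{T+1}\quad\Longrightarrow\quad\arg\max_{y\in\mathcal Y}G_T(\mathbf x+\boldsymbol\delta)_y=a.\tag{5}$$

*Proof.* Apply Lemma 1 to each $f_t$, which is a network of latency $t$. Averaging gives the constant $\frac1T\sum_{t=1}^Tt=\frac{T+1}2$, which then replaces the Lipschitz constant $T$ in Eq. 4. $\square$

### 3.1 Extension to Signed Rate Encoding

For a signed spike, the dependence on the rate has two affine pieces that meet at zero. The same argument applies to each piece.

**Lemma 4.** *For every network $\tilde F_T$ and every label $y$, the function $\tilde G_T(\cdot)_y$ is $T$-Lipschitz on $[-1,1]^d$.*

The proof is in Appendix A.2. Substituting Lemma 4 for Lemma 1 in the two proofs above gives Theorem 2 and Corollary 3 for signed rate encoding. Thus Lemmas 2 and 4 of Anonymous (2026) both hold with their constants halved.

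### 3.2 Certified vs. Optimal Constants

The next statement is not needed for the certificate. It shows that the short argument loses little.

**Proposition 5.** *For every $d$ and $T$, and under either encoding, the Lipschitz constants $T$ for general networks and $\frac{T+1}2$ for time-averaged networks cannot be lowered. Moreover, Eq. 5 is false in general if its radius is multiplied by any factor greater than $2$.*

The proof is in Appendix A.3.

### 3.3 Comparison with Earlier Proofs

**The original proof:** Anonymous (2026) expands each $g_t$ over all spike patterns, groups the patterns by the spike count of one pixel, and bounds each group by a binomial coefficient. The resulting polynomial is differentiated, and the derivative is bounded using two binomial identities and the binomial theorem. Duality of $l_1$ and $l_\infty$ and an average over $t$ then give the Lipschitz constant. The single paragraph of Appendix A.1 replaces all of these steps.

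For signed encoding, the original computation is repeated for each sign, and the derivative is asserted to exist on all of $[-1,1]$. It can fail to exist at zero: for $d=T=1$ and $\tilde F_1(z)_y=|z|$, we get $\tilde G_1(x)_y=|x|$. That slip is repairable by continuity, and it does not arise here.

**The coupling proof:** A shorter route is to adapt the proof of Levine & Feizi (2021). One introduces a uniform threshold for every spike and builds the clean and perturbed encodings from the same thresholds. One then computes the probability that a spike differs between them, takes a union bound, and splits the expectation according to whether the encodings agree. This gives the same constant as Lemma 1. Our proof dispenses with the auxiliary variables, the joint law and the disagreement event. Its only probabilistic step is to average over the two values of one bit.

## 4 LIMITATIONS AND FUTURE WORK

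This note simplifies a proof using classical tools, and the saving over an adapted coupling argument is smaller than the saving over the original proof. The radius in Eq. 5 is still at most $\frac1{T+1}$, which is $0.2$ at $T=4$. By Proposition 5, a substantially larger multiple of $p_a-p_b$ can be certified only with more information about the network or the input. We do not determine the optimal multiple. As in the earlier work, the guarantee concerns perturbations made before encoding, and in practice $p_a$ and $p_b$ must be replaced by confidence bounds obtained by sampling.

## A APPENDIX: ROBUSTNESS PROOFS

### A.1 Robustness of Rate Encoding

**Lemma 1.** *For every network $F_T$ and every label $y$, the function $G_T(\cdot)_y$ is $T$-Lipschitz.*

*Proof.* Allow each of the $dT$ independent spikes to have its own rate. As a function of the rate $r$ of one spike, with the other rates fixed,

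$$\mathbb E[F_T(Z_T)_y]=(1-r)A_0+rA_1,\tag{6}$$

where $A_s\in[0,1]$ is the expectation with that spike set to $s$, and does not depend on $r$. Since $|A_1-A_0|\le1$, changing one rate by $\eta$ changes the expectation by at most $|\eta|$. Now change the rate of each spike $z_{i,t}$ from $x_i$ to $x_i+\delta_i$, one spike at a time. These $dT$ steps lead from $G_T(\mathbf x)_y$ to $G_T(\mathbf x+\boldsymbol\delta)_y$, so

$$|G_T(\mathbf x+\boldsymbol\delta)_y-G_T(\mathbf x)_y|\le\sum_{t=1}^T\sum_{i=1}^d|\delta_i|=T\|\boldsymbol\delta\|_1.\qquad\square\tag{7}$$

### A.2 Robustness of Signed Rate Encoding

**Lemma 4.** *For every network $\tilde F_T$ and every label $y$, the function $\tilde G_T(\cdot)_y$ is $T$-Lipschitz on $[-1,1]^d$.*

*Proof.* With $A_{-1},A_0,A_1\in[0,1]$ defined as above, Eq. 6 becomes

$$\mathbb E[\tilde F_T(Z_T)_y]=(1-|r|)A_0+|r|A_{\operatorname{sign}(r)}.$$

On each of $[-1,0]$ and $[0,1]$, this is affine in $r$ with slope at most one in absolute value. A change of rate that crosses zero splits there into two changes of the same total length. Hence changing one rate by $\eta$ again changes the expectation by at most $|\eta|$, and we sum over the spikes as in Eq. 7. $\square$

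### A.3 Optimality of the Constants

*Proof of Proposition 5.* Take two labels $a$ and $b$. Let $f_t$ put all its mass on $a$ if $z_{1,1}=\dots=z_{1,t}=0$, and all its mass on $b$ otherwise. For $\epsilon\in[0,1]$, let $\mathbf x_\epsilon=(\epsilon,0,\dots,0)$. The two encodings coincide on these inputs, and $g_t(\mathbf x_\epsilon)_a=(1-\epsilon)^t$ has right derivative $-t$ at $\epsilon=0$. So the network $F_T=f_T$ requires a Lipschitz constant of at least $T$, and the time-averaged network requires at least $\frac1T\sum_{t=1}^T t=\frac{T+1}2$.

For the time-averaged network, $p_a-p_b=1$ at $\mathbf x_0$, so Eq. 5 certifies the radius $\frac1{T+1}$. At $\epsilon=\frac2{T+1}$, bounding by the infinite geometric series gives

$$G_T(\mathbf x_\epsilon)_a=\frac1T\sum_{t=1}^T(1-\epsilon)^t\le\frac{1-\epsilon}{T\epsilon}=\frac{T-1}{2T}<\frac12 .$$

The prediction is therefore $b$ at a point whose distance from $\mathbf x_0$ is twice the certified radius. $\square$
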